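# The Price of Heterogeneous Data in Comparison-Based Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies $M$ workers that hold different data distributions and search by comparing their own losses, as in distributed evolution strategies. Comparisons alone cannot minimize the average loss, so we ask how many numerical loss values must be added. For convex $G$-Lipschitz losses, minimized over a ball of radius $R$ in $\mathbb R^n$, we reach accuracy $\epsilon$ with $O(M\log(2nGR/\epsilon))$ values and polynomially many exact comparisons, under arbitrary heterogeneity. When $n\ge M\ge2$ and $\epsilon\le cGR/n$, this number of values is optimal even if comparisons are unlimited. For $L$-smooth nonconvex losses with initial gap $\Delta$ and bounded gradient variance, $O(M+\sqrt M\Delta L/\epsilon^2)$ values suffice to find an $\epsilon$-stationary point. This is also optimal, provided that $\epsilon$ is small, the dimension is large, and $M$ is at least logarithmic in the number of queries.

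## 1 Introduction

Consider the problem

$$\min_x\ f(x)=\frac1M\sum_{i=1}^M f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim P_i}[F(x;\xi)],\tag{1}$$

where $x\in\mathbb R^n$, the loss $F$ is a black box, and only worker $i$ can sample from $P_i$.

He et al. [1] proposed a distributed evolution strategy (DES) for (1). Each worker fixes a minibatch and decides which of two points has the smaller loss on it. Their analysis needs all $P_i$ to be equal. They leave heterogeneous data as an open problem, observing that the usual bias correction conflicts with the comparison-based nature of the method.

The conflict is unavoidable. On $[-1,1]$, the pairs $(f_1,f_2)=(2x,-x)$ and $(x,-2x)$ answer every comparison identically, yet their averages are minimized at opposite ends. Some numerical values must therefore be used, and the question is how many. This count measures how far a method must depart from comparisons. It is also the relevant cost when ranking two candidates is cheap but scoring one on a common scale is expensive.

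Comparisons reveal the direction of a local gradient, and two values reveal its length. One can thus imitate a first-order method by recalibrating at every step. For a cutting-plane method this takes on the order of $Mn\log(GR/\epsilon)$ values. We show that recalibration at every step is wasteful for convex losses, while its cost is unavoidable in the worst case for nonconvex ones.

- For convex Lipschitz losses, $O(M\log(2nGR/\epsilon))$ values and polynomially many comparisons suffice (Theorem 1). With one minibatch of size $b$ per worker, the method attains the optimal statistical rate $GR/\sqrt{Mb}$ for arbitrary $P_i$ (Corollary 1).
- For $n\ge M\ge2$ and $\epsilon\le cGR/\sqrt M$, every method needs $\Omega(M\log(GR/(\sqrt M\epsilon)))$ values, however many comparisons it makes (Theorem 2).
- Under the smoothness and variance assumptions of [1], without identical distributions, $O(M+\sqrt M\Delta L/\epsilon^2)$ values suffice (Theorem 3).
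- The last bound is tight in high dimension and for small $\epsilon$, even when $e^{cM}$ comparisons are free, if $M$ is at least logarithmic in $\Delta L/\epsilon^2$ (Theorem 4).

Section 2 reviews related work. Section 3 treats convex losses and Section 4 nonconvex ones. Section 5 concludes, and the appendices contain all proofs.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbf e_j$ for the $j$-th coordinate vector. The length of an interval $I$ is $|I|$. A dyadic interval has the form $[k2^{-l},(k+1)2^{-l}]\subseteq[0,1]$. The constants $c,C$ and those hidden in $O,\Omega,\Theta$ are universal. Symbols introduced in an appendix are local to it.

## 2 Related Work

Optimization by comparisons has mostly been studied for a single objective. Examples are random search and its minibatch versions [2], [3], smooth convex methods [4], [5], and the estimation of gradient directions [6]. The scale of the loss does not matter there, whereas in (1) the relative scales determine the solution. Our subroutines are adapted from this literature. The coordinate bisection comes from the work of Zhang and Li subsumed in [6], and the random base point for nonsmooth functions comes from Lee, Sidford and Vempala [7].

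Supplementing rankings with a few values is an established idea in social choice. Amanatidis et al. [8] obtain a constant-factor approximation of welfare over finitely many alternatives with polylogarithmically many values per agent. We use convexity to obtain arbitrary accuracy on a continuous domain.

The closest optimization result is due to Dong et al. [9]. If the $i$-th convex summand depends on $d_i$ known coordinates and $m=\sum_i d_i$, they need $O(m\log(m/\epsilon))$ subgradient queries. For general summands, $m=Mn$. Theorem 1 shows that comparisons make every convex summand behave as if $d_i=1$, without any structural assumption. Our server step is a form of Dantzig–Wolfe decomposition [10].

For nonconvex finite sums, SPIDER [11] uses $O(M+\sqrt M\Delta L/\epsilon^2)$ gradients, and Theorem 3 is an adaptation of it. Peng, Tang and Jia [12] proved the matching gradient lower bound under individual smoothness by spreading each stage of a hidden chain over all summands. We use the same spreading, together with the chain and soft projection of Carmon et al. [13]. The bound in [12] does not imply Theorem 4, because our algorithms obtain the direction of every local gradient for free. The secrets must be placed where level sets do not show them.

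## 3 The Proposed Method

A worker may draw minibatches from its own distribution and keep them. If $h$ is the average loss on such a minibatch, two queries are available at arbitrary points of $\mathbb R^n$:

- a *comparison* returns the sign of $h(x)-h(y)$;
- a *value query* returns $h(x)$.

Answers are exact. Algorithms may be adaptive and randomized, and queries are counted over all workers. An instance is *noiseless* if every $P_i$ is a point mass, so that $h=f_i$.

**Assumption 1.** Every $F(\cdot;\xi)$ is convex and $G$-Lipschitz on $\mathbb R^n$. The feasible set is $X=\{x:\|x\|\le R\}$.

Each worker fixes one minibatch, with loss $h_i$. We minimize

$$\Phi=\frac1M\sum_{i=1}^M h_i+r$$

over $X$, where $r$ is a known continuous convex regularizer, possibly zero. In Sections 3.1 and 3.2 we rescale to $G=R=1$, take $\epsilon\le1$, and put

$$\eta=\epsilon/15,\qquad W=\sqrt n+1.$$

The subroutines are randomized (Appendix E). Lemmas 1–3 hold on the event that none of them fails.

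### 3.1 A ruler for each worker

One value query labels an entire sublevel set, since comparisons decide membership in it. A worker therefore needs values only along one line.

Drop the index $i$ and let $h_*=\min_Xh$. By comparisons, the worker finds $z\in X$ with $h(z)\le h_*+\eta$ (Lemma 8). It also finds the point $w$ with the largest loss among the $2n$ points $\pm\sqrt n\,\mathbf e_j$. Their convex hull contains $X$, so $h(w)\ge\max_Xh$. It then queries $h(z)$ and $h(w)$.

If $h(w)\le h(z)+2\eta$, the worker is called *flat*. Otherwise, bisection with $O(\log(W/\eta))$ values finds $s_0\in(0,1)$ such that $h(z+s_0(w-z))-h(z)\in[\eta,2\eta]$. The worker's *ruler* is

$$\psi(s)=h\big(z+(s_0+s)(w-z)\big),\qquad s\ge0.$$

It is convex, its slopes lie in $[\eta,W]$, and

$$h_*+\eta\le\psi(0)\le h_*+3\eta,\qquad \psi(1)\ge\max_Xh.\tag{2}$$

The worker keeps a set of *knots* in $[0,1]$, initially $\{0,1\}$. At each knot $s$ it queries two values,

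$$t_s=\psi(s),\qquad t_s^+=\psi(s+\varsigma),\qquad\text{where }\varsigma=\eta^2/(4W).$$

**Lemma 1.** *Given a knot $s$ and a vector $p$ with $\|p\|\le1$, the worker can compute $y_s\in X$ and $m_s\ge-1$ such that $h(y_s)\le t_s$ and*

$$p^Tx-h(x)\le p^Ty_s-t_s+m_s\big(h(x)-t_s\big)+\eta\qquad\forall x\in X.\tag{3}$$

*This takes $\mathrm{poly}(n,\log(1/\eta))$ comparisons and no new values.*

We think of $p$ as a price and of $p^Tx-h(x)$ as a profit. The sign of $m_s$ tells whether more profit is to be found above or below the level $t_s$. The worker's *report* at price $p$ has two parts.

1. **The offer** is the pair $(y,t)=(y_s,t_s)$ that maximizes $p^Ty_s-t_s$ over the knots. Write $A=p^Ty-t$.
2. **The uncertainty** $e$ is zero unless $m_0>0>m_1$. In that case the worker chooses adjacent knots $a<a'$ with $m_a>0\ge m_{a'}$ and reports
$$J=[a,a'],\qquad e=(t_{a'}-t_a)\min\{m_a,-m_{a'}\}.$$
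If this number is below $\eta$, it reports $e=0$ instead.

A flat worker reports $e=0$, $t=h(w)$, and a maximizer $y$ of $p^Ty$ over $X$.

### 3.2 Implementation

The server looks for prices at which the offers nearly agree.

**Lemma 2.** *After requesting reports at $\mathrm{poly}(n,M,\log(1/\eta))$ price vectors, the server can select one of them, $(p_1,\dots,p_M)$, and a point $\hat x\in X$ such that*

$$\Phi(\hat x)-\Phi(x)\le\eta+\frac1M\sum_{i=1}^M\big(p_i^Tx-h_i(x)-A_i\big)\qquad\forall x\in X.\tag{4}$$

It remains to decide where to spend new values. Each interval between adjacent knots collects credit, starting from zero, and is bisected once its credit reaches one.

> **Algorithm 1: Calibrated comparison search**
>
> 1. Every worker builds its ruler.
> 2. **Repeat:**
>    1. Obtain $\hat x$ from Lemma 2, with the reports $(e_i,J_i)$ at the selected prices.
>    2. Set $E=\frac1M\sum_ie_i$. If $E\le10\eta$, **return** $\hat x$.
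>    3. For each $i$ with $e_i>0$, add $e_i/(ME)$ to the credit of $J_i$.
>    4. If the credit of $J_i$ is at least $1$, make its midpoint a knot of worker $i$.

### 3.3 Convergence properties

**Theorem 1.** *Let Assumption 1 hold, and let $0<\epsilon\le GR$ and $0<\delta<1$. With probability at least $1-\delta$, Algorithm 1 returns $\hat x\in X$ with $\Phi(\hat x)\le\min_X\Phi+\epsilon$. It uses*

$$O\Big(M\log\frac{2nGR}{\epsilon}\Big)$$

*value queries and $\mathrm{poly}(n,M,\log(2GR/\epsilon))$ comparisons.*

**Remark (Why few values suffice).** Fix an optimum $x^*$. An uncertain interval far from the level $h_i(x^*)$ makes a *negative* contribution to (4) at $x=x^*$. Since (4) bounds a nonnegative quantity, a constant share of the uncertainty must lie near the optimal levels. Each ruler has only logarithmically many dyadic intervals of that kind. The algorithm never needs to know which ones they are.

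**Corollary 1.** *Let Assumption 1 hold, and let every worker draw a single minibatch of size $b\ge1$. With $O(M\log(2nMb))$ values and polynomially many comparisons, one obtains $\hat x\in X$ with*

$$\mathbb E f(\hat x)-\min_Xf\le\frac{3GR}{\sqrt{Mb}}.$$

**Remark (Heterogeneity).** No relation among the $P_i$ is assumed. The rate has linear speedup in $M$, and it is the optimal order for $Mb$ samples even when all $P_i$ coincide [14].

**Theorem 2.** *There is $c>0$ with the following property. Let $M\ge2$, $n\ge\lfloor M/2\rfloor$ and $\epsilon\le cGR/\sqrt M$. Suppose that, on every noiseless instance satisfying Assumption 1, an algorithm returns an $\epsilon$-minimizer of $f$ over $X$ with probability at least $1/2$. Then, regardless of its number of comparisons, its worst-case number of value queries is*

$$\Omega\Big(M\log\frac{GR}{\sqrt M\epsilon}\Big).$$

**Remark (Tightness).** For $n\ge M\ge2$ and $\epsilon\le cGR/n$, both bounds are of order $M\log(GR/\epsilon)$.

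## 4 Nonconvex Losses

We now turn to the setting of [1], with different distributions allowed.

**Assumption 2.** Every $F(\cdot;\xi)$ has an $L$-Lipschitz gradient. For all $i$ and $x$, $\nabla F(x;\xi)$ with $\xi\sim P_i$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2$. Moreover, $f(0)-\inf f\le\Delta$.

**Theorem 3.** *Under Assumption 2, there is an algorithm whose output satisfies $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ and that uses*

$$O\big(M+\sqrt M\Delta L/\epsilon^2\big)$$

*value queries, on minibatches of size $O(1+\sigma^2/(M\epsilon^2))$. Its expected number of comparisons is larger by a factor $O(n\log\Gamma)$, where*

$$\Gamma=2nM\Big(1+\frac{\max_i\|\nabla f_i(0)\|+\sigma}{\epsilon}+\frac{\Delta L}{\epsilon^2}\Big).$$

This algorithm recalibrates at every step. The next theorem shows that rulers cannot improve its order.

**Theorem 4.** *There are $c,C>0$ with the following property. Put $S=\sqrt M\Delta L/\epsilon^2$, and suppose that*

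$$n\ge S\ge CM,\qquad M\ge C\log(Q+S).$$

*For every algorithm making at most $Q$ comparisons and at most $cS$ value queries, there is a noiseless instance satisfying Assumption 2 on which*

$$\mathbb P\{\|\nabla f(\hat x)\|\le\epsilon\}\le1/3.$$

**Remark (The role of convexity).** In this range the optimal number of values has the same order as the optimal number of gradients [11], [12]. Comparisons make a value as useful as a gradient, and no more. For convex losses, a single value instead remains useful on a whole level set.

## 5 Conclusion

We have determined how much numerical information comparison-based workers need to handle heterogeneous data, in the ranges stated above. The cost is logarithmic in the accuracy for convex losses and quadratic for smooth nonconvex losses.

These are query-complexity results. The comparisons must be exact, and the polynomial in Theorem 1 has high degree. The value bounds concern the total over workers, so some workers may be queried more than others. It remains open whether the $\log n$ term in Theorem 1 can be removed, and what the nonconvex cost is for a constant number of workers.

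---

# Supplementary Appendices

## Appendix A: Proof of Theorem 1 and Corollary 1

We keep the normalization $G=R=1$ until the proof of the corollary.

**Proof of Lemma 1.** For $u\ge h_*$, define

$$H(u)=\max\{p^Tx:x\in X,\ h(x)\le u\}.$$

This function is concave and nondecreasing, with values in $[-1,1]$. Write $t=t_s$ and $t^+=t_s^+$. The slope bounds on $\psi$ give $\eta\varsigma\le t^+-t\le\eta^2/4$.

Let $\mu=(H(t^+)-H(t))/(t^+-t)$. Since $t\ge h_*+\eta$, concavity gives $0\le\mu\le2/\eta$. We claim that

$$H(u)\le H(t)+\mu(u-t)+\eta/2\qquad\forall u\ge h_*.$$

Outside $(t,t^+)$ this follows from concavity. Inside, it follows from $H(u)\le H(t^+)\le H(t)+\eta/2$.

Apply Lemma 8(b) at the levels $t$ and $t^+$ with accuracy $\theta=\eta^2\varsigma/(8W)$, obtaining $y_s$ and $y^+$. Put

$$\tilde\mu=\max\Big\{0,\frac{p^T(y^+-y_s)}{t^+-t}\Big\}.$$

Then $|\tilde\mu-\mu|\le\theta/(\eta\varsigma)$. For $x\in X$ and $u=h(x)$, (2) gives $|u-t|\le W+3\eta\le2W$. Hence

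$$p^Tx\le H(u)\le p^Ty_s+\tilde\mu(u-t)+\theta+\frac{2W\theta}{\eta\varsigma}+\frac\eta2\le p^Ty_s+\tilde\mu(u-t)+\eta.$$

Subtract $u$ and set $m_s=\tilde\mu-1$. ∎

**Proof of Lemma 2.** Run the ellipsoid method of Appendix E on $P=X^M\subset\mathbb R^{nM}$ with $\nu=\eta/4$. At a visited price vector $p^k$, collect the offers $(y_i^k,t_i^k)$. Let $x^k$ minimize $r(x)+\frac1M\sum_i(p_i^k)^Tx$ over $X$. Define the affine function

$$\ell_k(p)=r(x^k)+\frac1M\sum_i\big[p_i^T(x^k-y_i^k)+t_i^k\big],$$

and use the cut $-\nabla\ell_k$. Each $\ell_k$ varies by at most $4$ on $P$.

Let $p^\circ$ maximize $\ell=\min_k\ell_k$ over $P$. Some point $q\in(1-\nu)p^\circ+\nu P$ is cut off, say at step $k$. Thus

$$\max_P\ell\le\ell_k(p^\circ)\le\ell_k(q)+\eta\le\ell_k(p^k)+\eta.$$

The server selects the index maximizing $\ell_k(p^k)$, for which the resulting bound on $\max_P\ell$ also holds.

By the minimax theorem, there are convex weights $\lambda_k$ with $\max_P\sum_k\lambda_k\ell_k=\max_P\ell$. Put $\hat x=\sum_k\lambda_kx^k$ and $\hat y_i=\sum_k\lambda_ky_i^k$. Every offer satisfies $h_i(y_i^k)\le t_i^k$. Convexity and the Lipschitz bound therefore give

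$$\max_P\ell=\sum_k\lambda_kr(x^k)+\frac1M\sum_i\Big[\|\hat x-\hat y_i\|+\sum_k\lambda_kt_i^k\Big]\ge\Phi(\hat x).$$

At the selected index, the definition of $x^k$ gives

$$\ell_k(p^k)\le r(x)+\frac1M\sum_i\big((p_i^k)^Tx-A_i\big)\qquad\forall x\in X.$$

Combining the three displays and subtracting $\Phi(x)$ proves (4). ∎

Fix a minimizer $x^*$ of $\Phi$. For a given worker, let $t^*=h(x^*)$. Call a dyadic interval $J$ *near* if its image $I=\psi(J)$ satisfies

$$|I|\ge\eta\qquad\text{and}\qquad\operatorname{dist}(t^*,I)<|I|.$$

**Lemma 3.** *Every report satisfies*

$$p^Tx^*-t^*-A\le\begin{cases}4\eta+e&\text{if }e>0\text{ and }J\text{ is near},\\4\eta-e&\text{otherwise}.\end{cases}$$

*Proof.* For a flat worker, the left side is at most $h(w)-t^*\le3\eta$. For any other worker, (3) bounds it by $\eta+\min_sm_s(t^*-t_s)$.

If $m_0\le0$, then (2) and $m_0\ge-1$ give $m_0(t^*-t_0)\le3\eta$. If $m_1\ge0$, then (2) gives $m_1(t^*-t_1)\le0$. In both cases $e=0$ and the claim follows.

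In the remaining case, let $I=[t_a,t_{a'}]$ and $e'=|I|\min\{m_a,-m_{a'}\}$. Using the two knots $a$ and $a'$,

$$\min_sm_s(t^*-t_s)\le\begin{cases}e'&\text{if }t^*\in I,\\-e'\operatorname{dist}(t^*,I)/|I|&\text{if }t^*\notin I.\end{cases}$$

If $e'<\eta$, the claim holds with $e=0$. Otherwise $e=e'$, and $|I|\ge e\ge\eta$ because $-m_{a'}\le1$. If $J$ is not near, it follows that $\operatorname{dist}(t^*,I)\ge|I|$, and the minimum is at most $-e$. If $J$ is near, the minimum is at most $e$. ∎

**Lemma 4.** *Each worker has $O(\log(W/\eta))$ near intervals.*

*Proof.* Divide the value axis into cells at the points $t^*\pm\eta((7/6)^k-1)$, $k\ge0$. A cell at distance $d$ from $t^*$ has width $(\eta+d)/6$. Adjacent widths differ by a factor at most $7/6$.

If $J$ is near, every cell meeting $I=\psi(J)$ has $d<2|I|$ and hence width at most $|I|/2$. So $I$ contains a whole cell. Also, $\psi([0,1])$ lies within $2W$ of $t^*$, so it meets only $N=O(\log(W/\eta))$ cells.

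Extend $\psi$ from $[0,1]$ to $\mathbb R$ with slope $\eta$ on the left and $W$ on the right. Let $C_k$ be the preimages of the cells, in increasing order. Let $l_k=|C_k|$, and let $\gamma_k$ be the average slope of $\psi$ on $C_k$. The $\gamma_k$ are nondecreasing and lie in $[\eta,W]$. Therefore

$$\frac{l_k}{l_{k-1}}\le\frac76,\qquad\frac{l_k}{l_{k+1}}\le\frac76\,\frac{\gamma_{k+1}}{\gamma_k}.\tag{5}$$

Take $s\in C_k=[a,a']$. An interval that contains $s$ and a whole cell preimage has length at least

$$\rho(s)=\min\{l_k,\ l_{k-1}+s-a,\ l_{k+1}+a'-s\}.$$

Almost every $s$ lies in one dyadic interval of each length. The number of near intervals is thus

$$\int_0^1\sum_{J\ni s,\ J\text{ near}}\frac{ds}{|J|}\le\int_0^1\frac{2\,ds}{\rho(s)}\le2\sum_k\Big[1+\ln\Big(1+\frac{l_k}{l_{k-1}}\Big)+\ln\Big(1+\frac{l_k}{l_{k+1}}\Big)\Big],$$

where the last sum has $N$ terms. By (5), it is at most $O(N)+2\sum_k\ln(\gamma_{k+1}/\gamma_k)$. This telescopes to at most $O(N)+2\ln(W/\eta)$. ∎

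**Proof of Theorem 1.** Give the $k$-th call of Lemma 7 failure probability $\delta2^{-k}$. This does not change its number of comparisons. Assume that no call fails.

In a given round, write $E=E_1+E_2$, where $E_1$ is the contribution of the near intervals. Lemmas 2 and 3 give

$$0\le\Phi(\hat x)-\Phi(x^*)\le5\eta+E_1-E_2.$$

If $E\le10\eta$, the error is at most $15\eta=\epsilon$. Otherwise $E_1-E_2\ge-5\eta\ge-E/2$, so $E_1\ge E/4$.

Every round except the last therefore distributes one unit of credit, of which at least $1/4$ goes to near intervals. An interval collects less than two units in total, because it is bisected as soon as it has one. By Lemma 4, there are $O(M\log(W/\eta))$ rounds.

Each bisection consumes at least one unit of credit, so the number of bisections is at most the number of rounds. A bisection costs two values, and building all rulers costs $O(M\log(W/\eta))$ values. The numbers of rounds, knots, prices per round, and comparisons per knot and price are all polynomial.

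To make the query bounds hold also when a call fails, stop and return $0$ if a bound would be exceeded or a step cannot be completed. ∎

**Proof of Corollary 1.** Let $N=Mb$ and $r(x)=\lambda\|x\|^2/2$ with $\lambda=2G/(R\sqrt N)$. Let $\tilde x$ minimize $\Phi$ over $X$. We use the stability argument of [15].

By strong convexity, replacing one sample moves $\tilde x$ by at most $2G/(\lambda N)$. Exchange each sample in turn with an independent copy from the same worker. This gives

$$\mathbb E\Big[f(\tilde x)-\frac1M\sum_ih_i(\tilde x)\Big]\le\frac{2G^2}{\lambda N}.$$

Only independence of the samples is needed. Optimality of $\tilde x$ then yields

$$\mathbb Ef(\tilde x)-\min_Xf\le\frac{2G^2}{\lambda N}+\frac{\lambda R^2}2=\frac{2GR}{\sqrt N}.$$

Apply Theorem 1 with $\epsilon=GR/(4N^{3/2})$ and $\delta=1/(4\sqrt N)$. On success, $\|\hat x-\tilde x\|\le\sqrt{2\epsilon/\lambda}=R/(2\sqrt N)$, which adds at most $GR/(2\sqrt N)$ to the error. Failure adds at most $2GR\delta=GR/(2\sqrt N)$ in expectation. ∎

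## Appendix B: Proof of Theorem 2

Take $G=R=1$. We use nested one-dimensional functions, in the manner of [14], and hide them behind linear terms.

**A scalar function.** Fix a smooth $\chi$ supported in $[-1,1]$ with $\chi(v)=-v$ on $[-\frac12,\frac12]$. Fix $\alpha\in(0,\frac13]$ with $\alpha|\chi''|\le\frac12$. Let $\phi^0(u)$ equal $u^2/2$ for $|u|\le1$ and $|u|-\frac12$ otherwise.

Given independent uniform signs $b_0,\dots,b_{K-1}$, put $c_0=0$, $r_k=(\alpha/2)^k$, $I_k=[c_k-r_k,c_k+r_k]$, and

$$c_{k+1}=c_k+b_k\alpha r_k,\qquad\phi^{k+1}(u)=\phi^k(u)+b_k\alpha r_k^2\,\chi\Big(\frac{u-c_k}{r_k}\Big).$$

The two possible intervals $I_{k+1}$ are disjoint and lie in the middle half of $I_k$. By induction, $\phi^k$ equals $(u-c_k)^2/2$ plus a constant on $I_k$, and its second derivative lies in $[\frac12,\frac32]$ on $(-1,1)$.

Hence $\phi=\phi^K$ is convex and $1$-Lipschitz. It is minimized at $c_K\in[-1,1]$, and it exceeds its minimum by at least $r_K^2/2$ outside $I_K$.

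**The workers.** Let $m=\lfloor M/2\rfloor$, take independent copies $\phi_1,\dots,\phi_m$ of $\phi$, and write $u_i=\sqrt m\,x_i$. Define

$$f_{2i-1}(x)=\frac{\phi_i(u_i)+2u_i}{3\sqrt m},\qquad f_{2i}(x)=-\frac{2u_i}{3\sqrt m}.$$

A remaining worker has loss zero. These functions are convex and $1$-Lipschitz. Each $f_{2i-1}$ is strictly increasing in $x_i$, so no comparison depends on the signs.

The average is $\frac1{3M\sqrt m}\sum_i\phi_i(u_i)$, and it has a minimizer in $X$. If at least $m/2$ of the $u_i$ miss their intervals $I_K$, the error is at least

$$\frac{\sqrt m\,r_K^2}{12M}\ge\frac{r_K^2}{21\sqrt M}.$$

Let $K$ be the largest integer for which the right side exceeds $\epsilon$. For small enough $c$, we have $K\ge16$ and $K=\Omega(\log(1/(\sqrt M\epsilon)))$.

**Information.** At a value query to $\phi_i$ at $u$, reveal every $b_k$ of that copy with $u\in I_k$. These signs determine the answer. After a new sign $b_k$ is revealed, the conditional probability that $u\in I_{k+1}$ is at most $1/2$. So a query reveals at most two new signs in expectation.

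Treat the output as $m$ further queries. Success requires all $K$ signs of at least $m/2$ copies to be revealed. An algorithm with $q$ value queries and success probability at least $1/2$ must therefore satisfy $mK/4\le2(q+m)$. This gives $q\ge mK/16$. ∎

## Appendix C: Proof of Theorem 3

**A gradient from two values.** Let $h$ have an $L$-Lipschitz gradient, and let $\theta>0$. Lemma 6 applies at any $y$ with $g=\nabla h(y)$, $\zeta=\theta/(4\sqrt n)$ and $\varrho=2\zeta/L$. After finding $a$, use two values to compute

$$\tilde\gamma=\frac{h(y+\varrho a)-h(y)}{\varrho}.$$

Then $|\tilde\gamma-\gamma|\le\zeta$. Choose the least $B$ with $2^{1-B}(|\tilde\gamma|+\zeta)\le\zeta$. We obtain $\|g-\tilde\gamma c\|_\infty\le4\zeta$, so $\tilde\gamma c$ is within $\theta$ of $g$. The number of comparisons is $O(n\log(2+\sqrt n\|g\|/\theta))$.

**The method.** We run SPIDER [11] with these estimates. Set

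$$q=\lceil\sqrt M\rceil,\quad\alpha=\frac{\epsilon}{8L},\quad\theta=\frac{\epsilon}{32q},\quad b=1+\Big\lceil\frac{256\sigma^2}{M\epsilon^2}\Big\rceil,\quad T=\Big\lceil\frac{32\Delta L}{\epsilon^2}\Big\rceil.$$

Start at $x_0=0$ and form $v_t$ as follows.

- If $q$ divides $t$, every worker draws a fresh minibatch of size $b$. Let $v_t$ be the average of their gradient estimates at $x_t$.
- Otherwise, draw $q$ independent uniform workers and one fresh sample from each. Let $v_t$ be $v_{t-1}$ plus the average of the estimated differences $\nabla F(x_t;\xi)-\nabla F(x_{t-1};\xi)$.

Set $x_{t+1}=x_t-\alpha v_t/\|v_t\|$, or $x_{t+1}=x_t$ if $v_t=0$. Return a uniformly chosen point among $x_0,\dots,x_{T-1}$.

The error $v_t-\nabla f(x_t)$ has two parts. One is a sum of martingale differences with second moment at most $\sigma^2/(Mb)+L^2\alpha^2$. The other comes from estimation and has norm at most $2q\theta$. Hence $\mathbb E\|v_t-\nabla f(x_t)\|\le\epsilon/4$. Smoothness gives

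$$f(x_{t+1})\le f(x_t)-\alpha\|\nabla f(x_t)\|+2\alpha\|v_t-\nabla f(x_t)\|+\frac{L\alpha^2}2.$$

Summing over $t$,

$$\mathbb E\|\nabla f(\hat x)\|\le\frac{\Delta}{\alpha T}+\frac\epsilon2+\frac\epsilon{16}\le\epsilon.$$

The number of values is at most $2M\lceil T/q\rceil+4qT=O(M+\sqrt M\Delta L/\epsilon^2)$. Every estimated gradient has expected norm at most $\max_i\|\nabla f_i(0)\|+\sigma+L\alpha T$. Jensen's inequality gives the bound on comparisons. ∎

## Appendix D: Proof of Theorem 4

We build a chain of $T$ stages. Each stage has a hidden direction that is the coordinatewise product of two sign vectors. Comparisons can reveal the first vector once the previous stage is complete. Only value queries reveal the second, one sign at a time. An additional coordinate $\tau$ selects the stage whose signs are exposed.

### D.1 The average function

Fix the following smooth functions on $\mathbb R$.

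- $\Psi$ is nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[\frac34,\infty)$.
- $\Theta$ is nondecreasing and equal to $0$ on $(-\infty,\frac14]$, with $\Theta'\ge1$ on $[\frac12,1]$.
- $\omega$ is nondecreasing, equal to $0$ on $(-\infty,-\frac18]$ and to $1$ on $[\frac18,\infty)$.
- $\kappa$ takes values in $[0,1]$, equals $1$ on $[-\frac18,\frac18]$, and is supported in $[-\frac14,\frac14]$.
- $\chi$ is supported in $(-\frac12,\frac12)$, with $\chi(t)=t$ on $[-\frac38,\frac38]$.

Write $\omega_j(\tau)=\omega(\tau-j+\frac12)$, and define $\kappa_j$ and $\chi_j$ by the same shift. Put

$$D_0(\tau)=\int_0^\tau(2\omega_1-1),\qquad D_j(\tau)=\int_{-\infty}^\tau(\omega_j-\omega_{j+1})\quad(j\ge1).$$

Then $D_0\ge-1$, and $0\le D_j\le1$ for $j\ge1$.

Let $m=\lfloor M/3\rfloor$. The variables are $\tau\in\mathbb R$ and $x_1,\dots,x_T\in\mathbb R^m$. Draw independent uniform sign vectors $k_j,s_j\in\{\pm1\}^m$, and define

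$$u_{j,i}=\frac{k_{j,i}s_{j,i}}{\sqrt m},\qquad\rho(x)=\frac{x}{\sqrt{1+\|x\|^2}},\qquad y_j=u_j^T\rho(x_j),\qquad z_j=\Psi(y_j).$$

Set $z_0=1$ and $z_{T+1}=0$. With $\alpha=1/(4\|\kappa'\|_\infty)<1$, define

$$U=\sum_{j=1}^T\Big[2z_jD_j(\tau)+\Theta(y_j)+z_{j+1}(1+y_j)+\alpha z_{j-1}\kappa_j(\tau)(1+y_j)\Big],$$

$$V=D_0(\tau)-U+\frac\lambda2\sum_{j=1}^T\|x_j\|^2.$$

Since $|y_j|<1$, we have $V(0)-\inf V=O(T)$.

**Lemma 5.** *There are universal constants $\lambda,c_1>0$ such that $\|\nabla V\|\ge c_1$ whenever $y_T\le\frac14$.*

*Proof.* Regard $U$ as a function of $(\tau,y)$ and let $a_j=\partial U/\partial y_j$. All factors in $U$ are nonnegative and nondecreasing in $y$. Hence, for a universal $C_0$,

$$\Theta'(y_j)+z_{j+1}+\alpha z_{j-1}\kappa_j(\tau)\le a_j\le C_0.\tag{6}$$

*Step 1: one block.* We show that $a_j\ge\alpha$ and $y_j\le\frac34$ force a large gradient. Drop the index $j$, and let $q=\sqrt{1+\|x\|^2}$. The gradient in this block is

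$$g=-a\,\frac{u-y\rho}{q}+\lambda q\rho.$$

Let $q_0=(4C_0/\lambda)^{1/4}$. Choose $\lambda$ so small that $q_0\ge\sqrt2$ and $\lambda q_0^2\le\alpha/8$.

If $q\ge q_0$, then $\|\rho\|^2\ge\frac12$ and

$$\rho^Tg=-\frac{ay}{q^3}+\lambda q\|\rho\|^2\ge\frac{\lambda q}4.$$

If $q<q_0$, use

$$-u^Tg=\frac{a(1-y^2)}q-\lambda qy.$$

This is at least $\alpha/(4q_0)$ when $|y|\le\frac34$, and at least $3\lambda/4$ when $y<-\frac34$. In all cases,

$$\|g\|\ge c_1:=\min\{\lambda/4,\ \alpha/(4q_0),\ 1/2\}.$$

*Step 2: the chain.* Suppose that $\|\nabla V\|<c_1$ and $y_T\le\frac14$. By Step 1, each $j$ satisfies $y_j>\frac34$ or $a_j<\alpha$. In the first case $z_j=1$. In the second case, (6) gives $y_j<\frac12$, so $z_j=0$, and it also gives $z_{j+1}<1$.

Thus every $z_j$ is $0$ or $1$, and $z_j=0$ implies $z_{j+1}=0$. Since $z_T=0$, there is $l\in\{0,\dots,T-1\}$ such that $z_j=1$ exactly for $j\le l$.

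Now $a_{l+1}<\alpha$ and $z_l=1$. By (6), $\kappa_{l+1}(\tau)<1$. Therefore $|\tau-l-\frac12|>\frac18$, and $\omega_{l+1}(\tau)\in\{0,1\}$. The derivatives of the $D_j$ telescope, giving

$$\partial_\tau V=2\omega_{l+1}(\tau)-1-\alpha\sum_jz_{j-1}\kappa_j'(\tau)(1+y_j).$$

At most one term of the sum is nonzero. Hence $|\partial_\tau V|\ge1-2\alpha\|\kappa'\|_\infty=\frac12$, a contradiction. ∎

### D.2 The workers

Write $V=V_0-\alpha\Sigma$, where $\Sigma=\sum_jz_{j-1}\kappa_j(\tau)y_j$. Let $B=1+\|\chi'\|_\infty$. For $i\le m$, define

$$\beta_i=\frac18\sum_jz_{j-1}\kappa_j(\tau)k_{j,i}\,\rho(x_j)_i,\qquad\phi_i(t)=Bt+\sum_js_{j,i}\chi_j(t).$$

Each $\phi_i$ is strictly increasing. Workers $i$ and $m+i$ receive

$$h_i=-\sqrt m\,\phi_i(\tau+\beta_i),\qquad h_{m+i}=\sqrt m\,\phi_i(\tau).$$

Each of the other $M-2m\ge m$ workers receives

$$h_\circ=\frac1{M-2m}\Big(\frac m{8\alpha}V_0+B\sqrt m\sum_{i\le m}\beta_i\Big).$$

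If $\kappa_j(\tau)\ne0$, both $\tau$ and $\tau+\beta_i$ lie within $\frac38$ of $j-\frac12$, where $\chi_j$ has slope one. If all $\kappa_j(\tau)$ vanish, then $\beta_i=0$. Consequently,

$$\sum_{i\le m}(h_i+h_{m+i})=-B\sqrt m\sum_{i\le m}\beta_i-\frac m8\Sigma.$$

The average over all workers is therefore $\frac m{8\alpha M}V$, where $\frac15\le m/M\le\frac13$.

We next check smoothness. For a unit vector $v$, the function $v^T\rho(x)$ has a universally bounded gradient and Hessian. Near any point, at most one term of $\beta_i$ is nonzero, so the same holds for $\beta_i$. The first two derivatives of $\phi_i$ are also bounded.

Each summand of $V_0$ involves at most three consecutive blocks, and near any point only a bounded number of summands vary with $\tau$. Thus $\|\nabla^2V_0\|=O(1)$. It follows that every worker's function has Hessian norm at most $C_1\sqrt m$, for a universal $C_1$.

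### D.3 The information bound

Consider an algorithm with at most $Q$ comparisons and $q<mT/64$ value queries. We run it against a simulator that discloses signs as needed.

Call stage $j$ *read* once value queries have exposed at least $m/64$ signs of $s_j$. Let $l$ be the largest integer such that stages $1,\dots,l$ are all read. The simulator discloses $s_j$ and $k_j$ for $j\le l$, and also $k_{l+1}$. Call a point *safe* if $y_j\le\frac14$ for every $j>l$.

At a safe point, $z_j=\Theta(y_j)=0$ for $j>l$. So $V_0$ and all $\beta_i$ are determined by the disclosed signs. The simulator answers every query as if its points were safe.

- Queries to $h_\circ$ need no further signs.
- Comparisons on $h_i$ and $h_{m+i}$ need no further signs, because $\phi_i$ is strictly increasing.
- A value query to $h_i$ or $h_{m+i}$ needs at most one sign $s_{j,i}$, because the $\chi_j$ have disjoint supports. The simulator exposes that sign.

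Thus $l<T$ throughout. Every disclosure is selected using only earlier disclosures and the algorithm's randomness. The undisclosed signs therefore remain independent and uniform.

Fix the next queried point, or the output, and take $j>l$. If $j>l+1$, all of $k_j$ is undisclosed. If $j=l+1$, fewer than $m/64$ coordinates of $u_j$ are known. By the Cauchy–Schwarz inequality, these contribute at most $\frac18$ to $y_j$. The remaining coordinates contribute a sum of independent random signs whose squared coefficients total at most $1/m$. Hoeffding's inequality gives

$$\mathbb P\{y_j>\tfrac14\}\le e^{-m/128}.$$

All queried points and the output are therefore safe, except with probability at most

$$(2Q+q+1)\,Te^{-m/128}.\tag{7}$$

When they are all safe, the simulated and true runs coincide, and the output has $y_T\le\frac14$. By Lemma 5, it satisfies $\|\nabla V\|\ge c_1$.

### D.4 Scaling

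Give worker $i$ the loss

$$f_i(v)=\frac{L\ell^2}{C_1\sqrt m}\,h_i(v/\ell),$$

where $h_i=h_\circ$ for $i>2m$. Its gradient is $L$-Lipschitz. Choose $\ell$, of order $\sqrt m\,\epsilon/L$, so that $\|\nabla V\|\ge c_1$ corresponds to $\|\nabla f\|\ge2\epsilon$. The initial gap is then at most $C_2T\sqrt m\,\epsilon^2/L$, for a universal $C_2\ge2$. Take

$$T=\Big\lfloor\frac{\Delta L}{C_2\sqrt m\,\epsilon^2}\Big\rfloor.$$

For large $C$, the condition $S\ge CM$ ensures $T\ge1$ and $mT=\Omega(S)$. The dimension is $mT+1\le S\le n$, and unused coordinates can be added. For small $c$, we have $cS<mT/64$. Finally, $M\ge C\log(Q+S)$ makes (7) at most $1/3$.

This bounds the success probability averaged over the signs. Some fixed choice of signs therefore proves the theorem. ∎

## Appendix E: Auxiliary Lemmas

**Lemma 6.** *Suppose that $|h(y+d)-h(y)-g^Td|\le\zeta\varrho$ whenever $\|d\|_1\le\varrho$. Let $a\in\{\pm\mathbf e_j\}$ maximize $h(y+\varrho a)$, and put $\gamma=g^Ta$. Then $\gamma\ge\|g\|_\infty-2\zeta$. For any integer $B\ge1$, a total of $O(nB)$ comparisons yields $a$ and a vector $c\in[-1,1]^n$ with*

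$$\|g-\gamma c\|_\infty\le2\zeta+2^{1-B}|\gamma|.$$

*Proof.* On the $\ell_1$ ball, $h(y+d)\ge h(y+d')$ implies $g^Td\ge g^Td'-2\zeta\varrho$. This proves the bound on $\gamma$.

For coordinate $k$, maintain an interval $[c^-,c^+]$ such that

$$c^-\gamma-2\zeta\le g_k\le c^+\gamma+2\zeta.$$

The interval $[-1,1]$ qualifies. If $t$ is the midpoint, comparing $h(y+\varrho\mathbf e_k)$ with $h(y+\varrho ta)$ identifies a half that qualifies. After $B$ steps, take $c_k=c^-$. ∎

**Lemma 7.** *Let $h$ be convex and $1$-Lipschitz on $\mathbb R^n$, let $X$ be the unit ball, and let $x\in X$ and $\theta,\delta\in(0,1)$. With $O(n\log(2n/\theta))$ comparisons one can find $c$ such that, with probability at least $1-\delta$,*

$$x'\in X,\quad c^T(x'-x)\ge0\quad\Longrightarrow\quad h(x')\ge h(x)-\theta.$$

*Proof.* Put $\zeta=\theta/(12\sqrt n)$ and $\varrho=\delta\zeta^2/n$. Draw $y$ uniformly from $x+[-\zeta,\zeta]^n$, and let

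$$d_j=h(y+\varrho\mathbf e_j)+h(y-\varrho\mathbf e_j)-2h(y)\ge0.$$

The integral of $d_j$ along coordinate $j$ telescopes to two boundary terms, each of absolute value at most $\varrho^2$. Hence $\mathbb Ed_j\le\varrho^2/\zeta$. By Markov's inequality, $\max_jd_j\le\zeta\varrho$ with probability at least $1-\delta$.

Let $g$ be a subgradient at $y$. The function $d\mapsto h(y+d)-h(y)-g^Td$ is convex and nonnegative, and it is at most $d_j$ at $\pm\varrho\mathbf e_j$. So Lemma 6 applies on the event above.

Take $2^{1-B}\le\zeta$. Since $-2\zeta\le\gamma$ and $|\gamma|\le1$, we get $\|g-\gamma_+c\|_\infty\le5\zeta$, where $\gamma_+=\max\{\gamma,0\}$. If $x'\in X$ and $c^T(x'-x)\ge0$, then

$$h(x')\ge h(y)+g^T(x'-y)\ge h(x)-2\sqrt n\zeta+g^T(x'-x)\ge h(x)-12\sqrt n\zeta.\qquad∎$$

**The ellipsoid method** [14], [16]. Let $Y\subset\mathbb R^d$ be a known compact convex set lying between concentric balls of radii $1$ and $r\ge1$, and let $\nu\in(0,1)$. The method visits $O(d^2\log(2r/\nu))$ points $y_k\in Y$. At each it receives a vector $c_k$, and it *cuts off* the points $z$ with $c_k^T(z-y_k)\ge0$. It stops early if $c_k=0$. At the end, every translate of $\nu Y$ contained in $Y$ has a point that was cut off, since otherwise it would fit in an ellipsoid of smaller volume.

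**Lemma 8.** *Let $h$ and $X$ be as in Lemma 7, let $h_*=\min_Xh$, and let $\eta,\theta\in(0,1)$. If no call of Lemma 7 fails, each of the following takes $\mathrm{poly}(n,\log(2/(\eta\theta)))$ comparisons.*

*(a) Finding $z\in X$ with $h(z)\le h_*+\eta$.*

*(b) Given $\|p\|\le1$ and a point of $\mathbb R^n$ whose loss is $t\ge h_*+\eta$, finding $y\in X$ with $h(y)\le t$ and*

$$p^Ty\ge\max\{p^Tx:x\in X,\ h(x)\le t\}-\theta.$$

*Proof.* Let $x^\circ$ minimize $h$ on $X$, and put $Z=(1-\frac\eta4)x^\circ+\frac\eta4X$. On $Z$ we have $h\le h_*+\eta/2$.

For (a), run the ellipsoid method with $\nu=\eta/4$ and the cuts of Lemma 7 at accuracy $\eta/2$. A point of $Z$ is cut off, so some visited point has loss at most $h_*+\eta$. Select the best visited point by comparisons.

For (b), let $x^\bullet$ attain the maximum, and put $Z'=(1-\frac\theta2)x^\bullet+\frac\theta2Z$. Every $x\in Z'$ satisfies

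$$h(x)\le t-\theta\eta/4,\qquad p^Tx\ge p^Tx^\bullet-\theta.$$

Run the ellipsoid method with $\nu=\theta\eta/8$. One comparison decides whether $h(y_k)>t$. If so, use Lemma 7 at accuracy $\theta\eta/4$, which cuts off no point of $Z'$. Otherwise record $y_k$ and use $c_k=-p$.

Some point of $Z'$ must be cut off by a cut of the second kind. The recorded point with the largest $p^Ty_k$ therefore has the required properties. ∎
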